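# Exact Selective Inference without Normality or a Known Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated Gaussian pivot of Lee (2015) and Lee et al. (2016) is exactly uniform conditional on an affine selection event, provided the data are Gaussian with known covariance. We show that exactness survives the loss of these assumptions. For affine constraints on bounded U-statistics, we construct a randomized pivot that is exactly uniform given selection, for every sample size, every number of constraints and every distribution. The selection uses all of the data and is not randomized. At a fixed level, the pivot reproduces the decision of the truncated Gaussian test up to an error of order $n^{-1/2\cdot 1/2}=n^{-1/4}$, apart from logarithms, and we prove that this exponent is optimal. For Gaussian data with a completely unknown covariance matrix, we obtain an exact pivot with error of order $n^{-1/2}$. As an application, we give exact conditional confidence sets for population regression coefficients after the lasso, in any dimension and with no assumption on the regression model beyond boundedness.

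## 1 Introduction

Data are often used twice, first to choose a question and then to answer it. Conditioning on the choice corrects for this reuse. For many procedures, including the lasso, the choice is described by affine inequalities, and the correction has a closed form.

To be precise, let $y\sim N(\mu,\Sigma)$. Theorem 2.4.2 of Lee (2015) states that

$$F^{[\mathcal V^-,\mathcal V^+]}_{\eta^T\mu,\ \eta^T\Sigma\eta}(\eta^Ty)\ \big|\ \{Ay\le b\}\ \sim\ \mathrm{Unif}(0,1). \tag{1.1}$$

Here $F$ is a normal distribution function, truncated to the values of $\eta^Ty$ that can be reached inside the polyhedron by moving $y$ in the direction $\Sigma\eta$.

In applications $y$ is usually a statistic that is only approximately normal, and $\Sigma$ must be estimated. Either departure invalidates the proof of (1.1), because the truncation limits are no longer independent of $\eta^Ty$. A normal approximation is an incomplete remedy, since conditioning can magnify its error by the reciprocal of the selection probability.

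### 1.1 Exact Pivots

We show that a small randomized correction restores (1.1) as an identity.

- **Arbitrary distributions (Theorem 4.2).** When the constraints and the hypothesis are given by bounded U-statistics, for example sample means, there is an exactly uniform conditional pivot. Its discrepancy from the truncated Gaussian test with estimated covariance is of order $n^{-1/4}\log^2(2Jn)$, where $J$ is the number of constraints.
- **Optimality (Theorem 6.1).** No exact pivot satisfies the same bound with a rate $o(n^{-1/4})$.
- **Unknown covariance (Theorem 7.1).** In the setting of (1.1), knowledge of $\Sigma$ can be replaced by $2n$ draws from $N(0,\Sigma)$, in any dimension. The pivot is exact, and its discrepancy from the test that knows $\Sigma$ is of order $n^{-1/2}\log^{7/2}(2Jn)$.

### 1.2 Related Work

The pivot (1.1) appears in Lee et al. (2016) and, for sequential procedures, in Tibshirani et al. (2016). Its exact extensions are parametric. Fithian et al. (2014) treat linear functions of the natural parameter of an exponential family, but $\eta^T\mu$ is not such a function when $\Sigma$ is unknown. Tian et al. (2018) allow an unknown scalar variance. Chen and Gao (2026) test for differences between Gaussian clusters with unknown covariance.

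A second line of work randomizes the selection and proves asymptotic validity (Tian and Taylor, 2018; Bakshi et al., 2026). This changes the model that is selected.

Closest to our problem are the studies of (1.1) under non-Gaussian sampling. Tian and Taylor (2017) prove asymptotic validity under regularity conditions on the selection. Tibshirani et al. (2018) prove uniform asymptotic validity in fixed dimension, and show that it can fail when the dimension grows. Andrews et al. (2024) give uniform asymptotic results with an estimated covariance. Our conditional coverage, by contrast, has no error term, however large the dimension and however rare the selection event. We know of no earlier distribution-free pivot for unrandomized affine selection that is both exact and asymptotically equivalent to (1.1). Without selection, finite-sample valid and efficient intervals for a bounded mean go back to Romano and Wolf (2000).

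Several ingredients are classical. The differential equation in Section 3 is that of Stein (1972). Wijsman (1958) built similar tests by adding an unbiased estimator of zero to a constant. Leave-one-out estimators of zero under moment constraints were studied by Hoeffding (1977), and Zhu and Duchi (2026) use a leave-one-out duality for tests of a mean. Smoothing orthants at a logarithmic cost follows the approach of Chernozhukov et al. (2017). Analytic continuation of the similarity condition is in the spirit of Linnik (1968). The new step is to keep the estimator of zero inside the selection event while making it produce a distribution function close to the desired one.

### 1.3 Outline of Paper

Section 2 fixes notation, and Section 3 expresses the pivot through a Stein equation. Section 4 proves the main theorem, which Section 5 applies to the lasso. Section 6 gives the lower bound, and Section 7 treats Gaussian vectors with unknown covariance. Two calculus arguments are in the appendix.

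## 2 Preliminaries

We write (1.1) in standardized coordinates. Let $z\in\mathbb R$, $s\in(0,\infty)^J$ and $\gamma\in\mathbb R^J$. Inequalities between vectors are coordinatewise. The set $\{t:s+t\gamma>0\}$ is an interval $(-a_-,a_+)$, where

$$1/a_-=\max_j(\gamma_j/s_j)_+,\qquad 1/a_+=\max_j(-\gamma_j/s_j)_+ .$$

Define

$$I_-=\int_0^{a_-}e^{zt-t^2/2}\,dt,\qquad I_+=\int_0^{a_+}e^{-zt-t^2/2}\,dt,$$

$$F(z,s;\gamma)=\frac{I_-}{I_-+I_+}=\frac{\Phi(z)-\Phi(z-a_-)}{\Phi(z+a_+)-\Phi(z-a_-)} .$$

This is the pivot in (1.1) when $z=\eta^T(y-\mu)/\sqrt{\eta^T\Sigma\eta}$, $s=b-Ay$ and $\gamma=-A\Sigma\eta/\sqrt{\eta^T\Sigma\eta}$. It is unchanged if a pair $(s_j,\gamma_j)$ is multiplied by a positive number. Note that

$$\min(I_-,I_+)\le\min\big(\sqrt{\pi/2},\,1/|z|\big). \tag{2.1}$$

**Lemma 2.1.** *There are absolute constants $c,C>0$ such that the following holds for $\epsilon\le c$. If $|z'-z|\le\epsilon(1+|z|)$, $|s_j'-s_j|\le\epsilon s_j$ and $|\gamma_j'-\gamma_j|\le\epsilon s_j$ for all $j$, then $|F(z',s';\gamma')-F(z,s;\gamma)|\le C\epsilon$.*

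The proof is in Appendix A.1. Throughout, $K\ge2$ is an integer and

$$\mathcal G=\Big\{\tfrac1K,\dots,\tfrac{K-1}K\Big\},\qquad L=\log(2Jn),\qquad m=\min(1,s_1,\dots,s_J).$$

We call $m$ the *margin*. We write $\|Df\|$ and $\|D^2f\|$ for the sums of the absolute values of the first and of the second partial derivatives. Constants $C$, and those implicit in $O(\cdot)$, depend only on the quantities $B$, $k$ and $\tau$ introduced below.

A randomized pivot is specified by a distribution function $Q$ on $[0,1]$ that is computed from the data. We draw an independent $V\sim\mathrm{Unif}(0,1)$ and set $U=\inf\{u:Q(u)\ge V\}$. Then $U\le u$ if and only if $V\le Q(u)$, so $\mathbb P(U\le u\mid\text{data})=Q(u)$.

## 3 Characterizing the Pivot by a Stein Equation

Let $\partial=\partial_z+\gamma^T\nabla_s$ be the derivative along the line $t\mapsto(z+t,s+t\gamma)$. For $u\in\mathcal G$, define on $\mathbb R\times\mathbb R^J$

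$$f_u(z,s;\gamma)=\mathbb 1\{s>0\}\,\min\big((1-u)I_-,\ uI_+\big).$$

**Lemma 3.1.** *On each such line, $f_u$ is 2-Lipschitz in $t$, and almost everywhere*

$$(\partial-z)f_u=\mathbb 1\{s>0\}\big(\mathbb 1\{F\le u\}-u\big).$$

*Proof.* The limits $z-a_-$ and $z+a_+$ are constant on the feasible part of the line. There, with $\phi$ the standard normal density,

$$\phi(z)f_u=\min\Big((1-u)\big[\Phi(z)-\Phi(z-a_-)\big],\ u\big[\Phi(z+a_+)-\Phi(z)\big]\Big).$$

This vanishes at finite endpoints, and the first term is the minimum exactly when $F\le u$. Differentiating gives the equation. By (2.1), $|zf_u|\le1$, so $|\partial f_u|\le2$. ∎

We next smooth $f_u$ by shrinking the polyhedron at random. Assume

$$\|\gamma\|_\infty\le B,\qquad K\le n,\qquad 1/n\le\delta\le1. \tag{3.1}$$

Let $T,R,E_1,\dots,E_J$ be independent. The variable $T/\delta$ has a fixed even $C^\infty$ density supported in $[-1,1]$, the variable $R$ is $\mathrm{Unif}(0,1)$, and $\mathbb P(E_j\le t)=(1-e^{-t})^3$ for $t\ge0$. Put

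$$z^*=z+T,\qquad s_j^*=s_j+T\gamma_j-\frac{\delta(B+2+E_j)}{R},\qquad \mathcal A=\{R>\delta,\ s^*>0\}.$$

With expectations taken over these auxiliary variables only, define

$$\tilde f_u(z,s;\gamma)=\mathbb E\big[\mathbb 1_{\mathcal A}\,f_u(z^*,s^*;\gamma)\big],\qquad H_u=\mathbb E\big[\mathbb 1_{\mathcal A}\big(\mathbb 1\{F(z^*,s^*;\gamma)\le u\}-u\big)\big].$$

The heavy tail of $1/R$ is deliberate. It leaves probability at least $\delta/m$ outside $\mathcal A$ when $m\ge\delta$, and this will absorb remainder terms that also grow like $1/m$.

**Proposition 3.2.** *Under (3.1), the following hold for $u\in\mathcal G$.*

*(a) $\tilde f_u=0$ unless $\min_js_j>2\delta$.*

*(b) $|(\partial-z)\tilde f_u-H_u|\le2\delta^2$.*

*(c) If $s>0$, then $\mathbb P(\mathcal A)\le(1-\delta/m)_+$ and*

$$\big|u+H_u-\mathbb 1\{F\le u\}\big|\le\frac{C\delta L}{m\,|F-u|}.$$

*(d) $\tilde f_u$ is bounded by $\sqrt{\pi/2}$, is $C^2$ in $(z,s)$, and is $(CL/\delta)$-Lipschitz in $\gamma$ for the maximum norm. Moreover*

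$$\|D\tilde f_u\|\le\frac{C}{\delta(1+|z|)},\qquad\text{and for } s>0,\qquad \|D\tilde f_u\|\le\frac{CL^2}{m},\quad \|D^2\tilde f_u\|\le\frac{CL^2}{\delta m}.$$

*Proof.* We always have $s_j^*\le s_j-2\delta/R$. This gives (a). It also shows that $\mathcal A\subset\{R>\delta/m\}$, which is the first claim in (c).

By Lemma 3.1,

$$(\partial-z)\tilde f_u=H_u+\mathbb E\big[T\,\mathbb 1\{R>\delta\}f_u(z^*,s^*;\gamma)\big].$$

Given $R$ and the $E_j$, the factor multiplying $T$ is 2-Lipschitz in $T$. Since $\mathbb ET=0$, the last term is at most $2\mathbb ET^2\le2\delta^2$ in absolute value. This is (b).

Outside an event of probability $3Je^{-L}\le2\delta$, we have $\max_jE_j\le L$, and hence $\|(z^*,s^*)-(z,s)\|_\infty\le C\delta L/R$. Suppose also that $R>C'\delta L/(m|F-u|)$, with $C'$ large. Then $\mathcal A$ occurs, and by Lemma 2.1, $F(z^*,s^*;\gamma)$ lies on the same side of $u$ as $F$. This completes (c).

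Part (d) is proved in Appendix A.2. ∎

## 4 A Pivot for U-Statistics Subject to Affine Constraints

Let $\xi_1,\dots,\xi_n$ be i.i.d. in any measurable space. Let $h=(h_0,\dots,h_J)$ be a symmetric function of $k\le n$ observations with values in $[-1,1]^{J+1}$; it may depend on $n$. Write $Y=\operatorname{avg}_I h(\xi_I)$, where the average is over all $k$-element subsets $I$ of $\{1,\dots,n\}$. We test

$$H_0:\ \mathbb Eh_0=0\qquad\text{conditional on}\qquad\{Y_1>0,\dots,Y_J>0\}.$$

For $k=1$ this is the problem in (1.1) for the mean of bounded random vectors: $h_0$ is a multiple of $\eta^T\xi-\theta$, and $h_j$ is a positive multiple of $(b-A\xi)_j$.

Let $\hat h_i$ be the average of $h(\xi_I)$ over the sets containing $i$. Define the jackknife quantities

$$g_i=k(\hat h_i-Y),\qquad \hat v=\frac1n\sum_{i=1}^n g_{i0}\,g_i\in\mathbb R^{J+1},$$

and for $j\ge1$ set

$$z=\sqrt n\,Y_0/\sqrt{\hat v_0},\qquad s_j=\sqrt n\,Y_j,\qquad\gamma_j=\hat v_j/\sqrt{\hat v_0}. \tag{4.1}$$

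If $\hat v_0=0$, take $z=0$ and $\gamma=0$. Then $\hat F=F(z,s;\gamma)$ is the truncated Gaussian pivot with estimated covariance.

The next lemma reduces the problem to finding suitable statistics with mean zero. It applies to any data and any statistics $(z,s,\gamma)$.

**Lemma 4.1.** *Assume (3.1) and $\delta\le1/(8K)$. Let $\omega\in[0,1]$ and $D_u$, $u\in\mathcal G$, be statistics such that for every data set*

*(i) $D_u=0$ if $\min_js_j\le\delta$;*

*(ii) $|D_u-\omega\,(\partial-z)\tilde f_u|\le\delta/(4Km)$ if $\min_js_j>\delta$.*

*Put $Q(u)=u+D_u$ on $\mathcal G$, $Q(0)=0$ and $Q(1)=1$, and interpolate linearly. Then $Q$ is a distribution function, and on $\{s>0\}$,*

$$\big|Q(u)-\mathbb 1\{F\le u\}\big|\le1-\omega+\frac{C\delta L}{m\,|F-u|},\qquad u\in\mathcal G. \tag{4.2}$$

*If $\mathbb ED_u=0$ for all $u\in\mathcal G$, then $U\mid S\sim\mathrm{Unif}(0,1)$ for every event $S\supset\{s>0\}$ that is determined by the data and has positive probability.*

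We first use the lemma to prove the main theorem.

**Theorem 4.2.** *Fix $k$ and $\tau>0$. There is a constant $C_*=C_*(k,\tau)$ with the following property. For all $n$, $J$, $K$ and $h$, there is a randomized statistic $U$, not depending on the law of the data, such that:*

*(a) For every law with $\mathbb Eh_0=0$, and every event $S\supset\{Y_1>0,\dots,Y_J>0\}$ that is determined by the sample and has positive probability,*

$$U\mid S\ \sim\ \mathrm{Unif}(0,1).$$

*(b) Let $\varepsilon=C_*\sqrt K\,L^2\,n^{-1/4}$, and suppose $K\varepsilon\le1$. For every sample with $s>0$ and $\hat v_0\ge\tau^2$,*

$$\big|\mathbb P(U\le u\mid\xi_1,\dots,\xi_n)-\mathbb 1\{\hat F\le u\}\big|\le\frac{\varepsilon}{m\,|\hat F-u|},\qquad u\in\mathcal G. \tag{4.3}$$

Part (b) is deterministic, so it applies under alternatives as well as under $H_0$. The freedom in $S$ allows ties in the selection to be broken in any way.

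*Proof.* If $K\varepsilon>1$, take $U=V$. Otherwise let $B=k$ and $\delta=C_1\sqrt K\,L\,n^{-1/4}$. We choose $C_1$ large, and then $C_*$ large in terms of $C_1$. In particular $n\ge\max(2k,K)$ and $2k^2/\sqrt n\le\delta\le1/(8K)$.

*Construction.* By Cauchy–Schwarz, $\hat v$ lies in the convex set $\{v:0\le v_0\le k^2,\ |v_j|\le k\sqrt{v_0}\}$. Let $\chi$ equal $0$ below $\tau^2/2$, equal $1$ above $\tau^2$, and be linear in between. For $v$ in this set, define

$$\Gamma_u\big((x,s),v\big)=\frac{\chi(v_0)}{\sqrt{v_0}}\ \tilde f_u\Big(\frac{x}{\sqrt{v_0}},\,s;\ \frac{(v_1,\dots,v_J)}{\sqrt{v_0}}\Big),$$

interpreted as zero when $v_0\le\tau^2/2$. Proposition 3.2(d) gives $|z\,\partial_z\tilde f_u|\le C/\delta$ and a Lipschitz bound in $\gamma$. Hence $\Gamma_u$ is $(CL/\delta)$-Lipschitz in $v$, uniformly in $(x,s)$. With $\nabla$ acting on $(x,s)$, the chain rule gives

$$v^T\nabla\Gamma_u-x\,\Gamma_u=\chi(v_0)\,(\partial-z)\tilde f_u. \tag{4.4}$$

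Let $Y^{(I)}$ and $\hat v^{(I)}$ be computed from the $n-k$ observations outside $I$. Define

$$D_u=-\sqrt n\ \operatorname{avg}_I\ h_0(\xi_I)\,\Gamma_u\big(\sqrt n\,Y^{(I)},\hat v^{(I)}\big). \tag{4.5}$$

The two factors in each term are bounded and independent. Therefore $\mathbb ED_u=0$ under $H_0$.

*Condition (i).* At most a fraction $k^2/n$ of the $k$-sets meet $I$, so

$$\sqrt n\,\|Y^{(I)}-Y\|_\infty\le2k^2/\sqrt n\le\delta. \tag{4.6}$$

If $\min_js_j\le\delta$, every term in (4.5) vanishes by Proposition 3.2(a).

*Condition (ii).* The terms $h(\xi_{I'})-Y$ sum to zero over all $k$-sets $I'$. Those containing a given $i$ sum to $\binom nk g_i/n$. Only a fraction $O(n^{-2})$ of the sets meet $I$ in two or more points. Hence, in the maximum norm,

$$Y^{(I)}-Y=-\frac1n\sum_{i\in I}g_i+O(n^{-2}).$$

Deleting $I$ changes each remaining $g_i$ by $O(1/n)$, and all $g_i$ are bounded. Thus $\|\hat v^{(I)}-\hat v\|_\infty=O(1/n)$.

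Consider the segment from $\sqrt nY$ to $\sqrt nY^{(I)}$. By (4.6) and Proposition 3.2(a), the second derivatives of $\Gamma_u$ vanish at points of this segment with margin below $m/2$. The Lipschitz bound in $v$, Taylor's theorem and Proposition 3.2(d) now give

$$\Gamma_u\big(\sqrt nY^{(I)},\hat v^{(I)}\big)=\Gamma_u-\frac1{\sqrt n}\sum_{i\in I}g_i^T\nabla\Gamma_u+O\Big(\frac{L^2}{\delta mn}\Big),$$

where the right side is evaluated at $(\sqrt nY,\hat v)$. Since $\sum_ig_i=0$,

$$\operatorname{avg}_I\ h_0(\xi_I)\sum_{i\in I}g_i=\frac kn\sum_i\hat h_{i0}\,g_i=\hat v.$$

Substituting in (4.5) and using (4.4), we obtain

$$D_u=\chi(\hat v_0)\,(\partial-z)\tilde f_u+O\Big(\frac{L^2}{\delta m\sqrt n}\Big).$$

The remainder is at most $C\delta/(C_1^2Km)$, where $C$ does not depend on $C_1$. For large $C_1$ this proves (ii) with $\omega=\chi(\hat v_0)$. Lemma 4.1 gives (a). It also gives (b), because $\omega=1$ when $\hat v_0\ge\tau^2$. ∎

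It remains to prove the lemma.

*Proof of Lemma 4.1.* If $\min_js_j\le\delta$, then $Q(u)=u$ and (4.2) is trivial. Otherwise, (ii), Proposition 3.2(b) and $\delta\le1/(8K)$ give

$$|D_u-\omega H_u|\le\frac{\delta}{2Km}.$$

This also holds at $u=0$ and $u=1$, where $H_u=0$ and we set $D_u=0$. By the definition of $H_u$ and Proposition 3.2(c),

$$H_{u+1/K}-H_u\ge-\frac{\mathbb P(\mathcal A)}K\ge-\frac{1-\delta/m}{K}.$$

Therefore

$$Q\big(u+\tfrac1K\big)-Q(u)\ge\frac1K-\frac{1-\delta/m}{K}-\frac{\delta}{Km}=0,$$

and $Q$ is a distribution function. The bound (4.2) follows from Proposition 3.2(c) and $|H_u|\le1$.

Finally, $D_u$ vanishes outside $S$. For $u\in\mathcal G$,

$$\mathbb P(U\le u,\ S)=\mathbb E[Q(u)\mathbb 1_S]=u\,\mathbb P(S)+\mathbb ED_u=u\,\mathbb P(S).$$

Linear interpolation extends this identity to every $u\in[0,1]$. ∎

### 4.1 Comparison with the Known-Covariance Pivot

Let $\psi(\xi_1)=k\big(\mathbb E[h\mid\xi_1]-\mathbb Eh\big)$ and $v=\mathbb E[\psi_0\psi]$. Let $F^\circ$ be the pivot obtained by using $v$ in place of $\hat v$ in (4.1). This is (1.1) applied to the normal approximation of $Y$ with its true covariance.

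**Corollary 4.3.** *Fix $k$ and $\tau$, let $K=\lceil\log n\rceil+1$, and let the law and the kernel vary with $n$. Let $S$ lie between $\{s>0\}$ and $\{s\ge0\}$. Suppose that $\log J=O(n^{1/11})$, $\liminf\mathbb P(S)>0$ and $\mathbb E\psi_0^2\ge2\tau^2$. Suppose also that each $j\ge1$ satisfies $\mathbb E\psi_j^2\ge\tau^2$ or $\mathbb Eh_j\ge\tau$. Then $U-F^\circ\to0$ in probability conditional on $S$, whether or not $H_0$ holds.*

*Proof.* We use three known bounds.

1. A completely degenerate U-statistic of order $r$ with bounded kernel exceeds $C(t/n)^{r/2}$ in absolute value with probability at most $Ce^{-t}$ (Arcones and Giné, 1993, Proposition 2.3).
2. Take i.i.d. centered vectors in $\mathbb R^J$ with bounded coordinates and variances bounded below. Their normalized sum and the Gaussian vector $Z$ with the same covariance assign probabilities to rectangles that differ by at most $C(L^7/n)^{1/6}$ (Chernozhukov et al., 2017, Proposition 2.1).
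3. For this $Z$, all $x$ and all $t>0$, $\mathbb P(Z\le x+t\mathbf 1)-\mathbb P(Z\le x)\le Ct\sqrt L$ (Nazarov's inequality; Lemma A.1 of the same paper).

By the Hoeffding decomposition and the first bound, $\sqrt n(Y-\mathbb Eh)$ equals $n^{-1/2}\sum_i\psi(\xi_i)$ up to $O_P(L/\sqrt n)$ in the maximum norm. By the bounded differences inequality, with probability tending to one, $s_j>1$ for all $j$ with $\mathbb Eh_j\ge\tau$. Applying the second and third bounds to the other coordinates shows that $\mathbb P(|\min_js_j|\le t_n)\to0$ whenever $t_n\sqrt L\to0$.

We have $K\varepsilon\to0$ and $\varepsilon\sqrt L\to0$, so we may choose such a $t_n$ with $\varepsilon/t_n\to0$. Thus $\varepsilon/m\to0$ in probability given $S$.

Each coordinate of $\hat v$ has bounded differences of order $1/n$. Its bias is $O(n^{-1/2})$, because $\mathbb E(g_{ij}-\psi_j(\xi_i))^2=O(1/n)$. Hence $\|\hat v-v\|_\infty=O_P(\sqrt{L/n})$. Now (4.3) and $K\to\infty$ give $U-\hat F\to0$, and Lemma 2.1 gives $\hat F-F^\circ\to0$. ∎

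## 5 Application to the Lasso with Random Design

Let $\xi_i=(x_i,y_i)$ be i.i.d. with any law on $[-1,1]^p\times[-1,1]$. For $0<\lambda\le1$, the lasso minimizes $\frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1$. Fix a model $M$ of size $q$, with $1\le q<n$, and signs $\varsigma$. Let $S$ be the event that the lasso selects $(M,\varsigma)$. The target is the population least squares coefficient

$$\beta^M=\big(\mathbb E\,x_{1,M}x_{1,M}^T\big)^{-1}\,\mathbb E\,x_{1,M}y_1 .$$

We do not assume linearity, sparsity or constant error variance.

### 5.1 Kernels for the Selection Event and the Target

Put $\hat\Sigma_M=X_M^TX_M/n$ and $\hat\beta=\hat\Sigma_M^{-1}(X_M^Ty/n-\lambda\varsigma)$. By the KKT conditions (Lee, 2015, Lemma 2.3.1), $S$ contains the event

$$\det\hat\Sigma_M>0,\qquad\varsigma_l\hat\beta_l>0\ \ (l\in M),\qquad\lambda\pm X_j^T(y-X_M\hat\beta)/n>0\ \ (j\notin M).$$

Multiply the last two groups of inequalities by $\det\hat\Sigma_M$. We obtain $J\le2p$ polynomials of degree at most $q+1$ in the sample second moments. The sum of the absolute coefficients of each is bounded in terms of $q$ alone. The KKT conditions also show that all of them are nonnegative on $S$.

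Each polynomial is a U-statistic of order $k=q+1$. To see this, note that a product of $k$ sample averages, some possibly constant, is an expectation over $k$ indices drawn with replacement. Complete those indices at random to a $k$-set $I$, which is then uniformly distributed. The conditional expectation given $I$ is a symmetric kernel with the same bound. After rescaling, this defines $h_1,\dots,h_J$.

For the target, fix $l\in M$. Let $X_I$ be the $q\times q$ design matrix of $q$ observations on the variables in $M$. Let $X_I^\theta$ be the same matrix with column $l$ replaced by $y_I-\theta X_{I,l}$. The Cauchy–Binet (Andréief) identity and Cramer's rule give

$$\mathbb E\big[\det X_I\,\det X_I^\theta\big]=q!\,\det\big(\mathbb E\,x_{1,M}x_{1,M}^T\big)\,(\beta_l^M-\theta).$$

Let $h_0$ be this product of determinants, divided by $(q!)^2(1+|\theta|)$ and averaged over the $q$-subsets of $q+1$ observations. Then $|h_0|\le1$, and $\mathbb Eh_0=0$ exactly when $\theta=\beta_l^M$.

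### 5.2 Confidence Sets for the Selected Coefficients

Let $U_\theta$ and $\hat F_\theta$ be the resulting pivots, with the same $V$ used for all $\theta$. Set

$$\mathcal C=\{\theta:\ \alpha/2<U_\theta\le1-\alpha/2\}.$$

Theorem 4.2(a), applied at $\theta=\beta_l^M$, gives the following.

**Corollary 5.1.** *For every $n>q$, every $p$, every $\alpha\in(0,1)$, and every law for which $\beta^M$ is defined and $\mathbb P(S)>0$,*

$$\mathbb P\big(\beta_l^M\in\mathcal C\ \big|\ S\big)=1-\alpha .$$

Theorem 4.2(b) describes the set $\mathcal C$. Suppose $K\varepsilon\le1$, $s>0$ and $\alpha/2\in\mathcal G$, and put $t=\sqrt{\varepsilon/m}$. The right side of (4.3) is at most $t$ whenever $|\hat F_\theta-u|\ge t$. So on the event $t<V<1-t$, simultaneously for all $\theta$ at which $\hat v_0\ge\tau^2$,

$$\hat F_\theta\in\big[\tfrac\alpha2+t,\,1-\tfrac\alpha2-t\big]\ \Longrightarrow\ \theta\in\mathcal C\ \Longrightarrow\ \hat F_\theta\in\big[\tfrac\alpha2-t,\,1-\tfrac\alpha2+t\big].$$

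Over this range of $\theta$, the exact set lies between two truncated Gaussian confidence sets with nearby nominal levels.

## 6 The Minimal Price of Exactness

Normal approximation might suggest that (4.3) should hold with $\varepsilon$ of order $n^{-1/2}$. This fails even for one constraint on a sample mean.

Let $k=J=1$ and $\tau=1/2$. Let $h(\xi)=\xi$, where $\xi$ takes the values $(-1,0)$, $(1,1)$ and $(1,-1)$ with probabilities $\frac12$, $\frac p2$ and $\frac{1-p}2$. Every such law satisfies $H_0$.

**Theorem 6.1.** *Let $U_n$ be randomized statistics that are uniform conditional on $S=\{Y_1>0\}$ for every $p\in(0,1)$. Suppose that (4.3) holds at $u=1/2$ with $\varepsilon=\varepsilon_n$, for all samples with $s>0$ and $\hat v_0\ge\tau^2$. Then $\liminf n^{1/4}\varepsilon_n>0$.*

*Proof.* Suppose that $n^{1/4}\varepsilon_n\to0$ along a subsequence. Put

$$D_n=\mathbb 1_S\big(\mathbb P(U_n\le\tfrac12\mid\text{sample})-\tfrac12\big),\qquad x=\sqrt n\,Y_0,\qquad\sigma=n^{3/4}Y_1 .$$

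Let $N_\pm$ count the observations equal to $(1,\pm1)$. Then $N:=N_++N_-=(n+\sqrt n\,x)/2$ and $N_+-N_-=n^{1/4}\sigma$. All expectations below are taken at $p=1/2$.

Exactness says that $\mathbb E[D_n(2p)^{N_+}(2-2p)^{N_-}]=0$ for $0<p<1$. This is a polynomial identity, so it holds for complex $p$. Take $p=e^{i\vartheta}/(2\cos\vartheta)$, for which $1-p=e^{-i\vartheta}/(2\cos\vartheta)$, with $\vartheta=tn^{-1/4}$ and $t\in[1,2]$. For large $n$, the imaginary part gives

$$\mathbb E\big[D_n\,e^{\ell_n(t)x}\sin(t\sigma)\big]=0,\qquad \ell_n(t)=-\tfrac{\sqrt n}2\log\cos(tn^{-1/4}).$$

Here $\ell_n(t)\to t^2/4$ in $C^2[1,2]$. Let $\kappa$ be a smooth probability density with compact support in $(1,2)$, and set

$$G_n(x,\sigma)=\int\kappa(t)\,e^{\ell_n(t)x}\sin(t\sigma)\,dt .$$

Then $\mathbb E[D_nG_n(x,\sigma)]=0$. The functions $G_n$ converge locally uniformly to the function $G$ defined with $t^2/4$ in place of $\ell_n$. Two integrations by parts give $|G_n|\le Ce^{2|x|}/(1+\sigma^2)$ for large $n$.

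Given $N$, the difference $N_+-N_-$ is a simple random walk with $N$ steps. By the de Moivre–Laplace local limit theorem, $n^{1/4}$ times the law of $(x,\sigma)$ converges vaguely to $\pi^{-1/2}\phi(x)\,dx\,d\sigma$. To control the tails, note that

- $n^{1/4}\,\mathbb P(j\le\sigma\le j+1\mid N)\le C$ for all $j$, whenever $N\ge n/4$;
- $\mathbb P(N<n/4)\le e^{-n/8}$ and $|x|\le\sqrt n$;
- $\mathbb Ee^{3|x|}$ is bounded in $n$.

Hence the contribution to $n^{1/4}\mathbb E|D_nG_n|$ from outside a large compact set is uniformly small for large $n$.

In this example $\hat v_0=1-Y_0^2$ and $\hat v_1=Y_1(1-Y_0)$. For bounded $x$ we therefore have $\hat v_0\to1$, $\gamma/s\to0$ and $\hat F\to\Phi(x)$, uniformly on $S$. Also $m=\min(1,n^{-1/4}\sigma)$. By (4.3), along the subsequence,

$$D_n\to\mathbb 1\{\sigma>0\}\big(\mathbb 1\{x\le0\}-\tfrac12\big)$$

uniformly on compact sets that avoid the two axes. Since $|D_n|\le1/2$, we may pass to the limit in $n^{1/4}\mathbb E[D_nG_n]=0$. This gives

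$$\int\phi(x)\big(\mathbb 1\{x\le0\}-\tfrac12\big)\int_0^\infty G(x,\sigma)\,d\sigma\,dx=0 .$$

By the Riemann–Lebesgue lemma, the inner integral equals $\int\kappa(t)\,t^{-1}e^{t^2x/4}dt$. This is strictly increasing in $x$, so the left side is negative, a contradiction. ∎

## 7 Extension to Gaussian Vectors with Unknown Covariance

We return to the setting of (1.1). Let $y\sim N(\mu,\Sigma)$, where $\Sigma$ is positive definite and unknown, and let $\eta$ and the $J$ rows of $A$ be nonzero. We also observe $2n$ i.i.d. vectors from $N(0,\Sigma)$, independent of $y$. For example, if $y$ is the mean of $2n+1$ Gaussian replicates, their scaled orthogonal contrasts supply these vectors. The dimension may exceed $n$.

For a hypothesized value $\theta$ of $\eta^T\mu$, put

$$z^\circ=\frac{\eta^Ty-\theta}{\sqrt{\eta^T\Sigma\eta}},\qquad s_j^\circ=\frac{(b-Ay)_j}{\sqrt{(A\Sigma A^T)_{jj}}},\qquad\gamma_j^\circ=\frac{-(A\Sigma\eta)_j}{\sqrt{\eta^T\Sigma\eta\,(A\Sigma A^T)_{jj}}}. \tag{7.1}$$

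Let $F_\theta^\circ=F(z^\circ,s^\circ;\gamma^\circ)$ be the pivot (1.1) that uses the true $\Sigma$, and let $m^\circ$ be the margin of $s^\circ$.

**Theorem 7.1.** *There is an absolute constant $C_*$, and there are randomized statistics $U_\theta$ not depending on $(\mu,\Sigma)$, such that:*

*(a) For every $(\mu,\Sigma)$ with $\eta^T\mu=\theta$ and $\mathbb P(Ay\le b)>0$,*

$$U_\theta\mid\{Ay\le b\}\sim\mathrm{Unif}(0,1).$$

*(b) Let $\varepsilon=C_*KL^{7/2}n^{-1/2}$, and suppose $K\varepsilon\le1$. There is an event independent of $y$, of probability at least $1-1/n$, on which the following holds whenever $Ay<b$. For all $\theta$ and all $u\in\mathcal G$,*

$$\big|\mathbb P(U_\theta\le u\mid\text{data})-\mathbb 1\{F_\theta^\circ\le u\}\big|\le\frac{\varepsilon}{m^\circ\,|F_\theta^\circ-u|}.$$

*Proof.* If $K\varepsilon>1$, take $U_\theta=V$. Otherwise let $B=1$, $\rho=C_0\sqrt{L/n}$ and $\delta=C_1K\rho L^2$. Choose $C_0$, $C_1$ and $C_*$ large, in that order. Then (3.1) holds, $\delta\le1/(8K)$, $\rho\le1/2$ and $n\ge3$.

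*Construction.* Define $(z,s,\gamma)$ by (7.1), with $\Sigma$ replaced by the second moment matrix of the first $n$ auxiliary vectors. Condition on those vectors, and put $d=(1,\gamma)$. Now $(z,s)$ is Gaussian with some covariance $\Omega$, indexed by $0,\dots,J$, and $\mathbb Ez=0$ when $\eta^T\mu=\theta$. In that case Gaussian integration by parts gives

$$\mathbb E\big[\Omega_{\cdot0}^T\nabla\tilde f_u-z\tilde f_u\big]=0. \tag{7.2}$$

Apply the linear part of the map $y\mapsto(z,s)$ to the other $n$ vectors. This gives a matrix $Z$ with $n$ independent $N(0,\Omega)$ rows. Let $W=Z^TZ/n$, and define

$$e(W)=\max_j\max\big(|W_{j0}-d_j|,\ |W_{jj}-1|\big),\qquad\chi(W)=\min\big(1,\,(2-e(W)/\rho)_+\big).$$

Let $o$ be uniform on the unit sphere of $\mathbb R^n$, and put $\zeta=Z^To$ and $W'=W-\zeta\zeta^T/n$. Averaging over $o$ only, set

$$\omega=\mathbb E_o\,\chi(W'),\qquad\Delta=\mathbb E_o\big[\chi(W')(\zeta_0\zeta-d)\big],\qquad D_u=\omega\,(\partial-z)\tilde f_u+\Delta^T\nabla\tilde f_u .$$

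For each fixed $o$, the vector $\zeta$ is $N(0,\Omega)$ and independent of $W'$. Hence $\mathbb E[\omega d+\Delta]=(\mathbb E\omega)\,\Omega_{\cdot0}$. Since $Z$ is independent of $y$, (7.2) gives $\mathbb ED_u=0$ under the null hypothesis.

*A bound on $\Delta$.* We claim that $\|\Delta\|_\infty\le C\rho$ for every $Z$. Let $\Lambda=\max_jW_{jj}$.

Suppose first that $\Lambda\le8$. As a function of $o$, each $\zeta_j$ is sub-Gaussian with an absolute constant. Thus $\mathbb E_o\|\zeta\|_\infty^4\le CL^2$ and $\mathbb E_o(\zeta_0\zeta_j-d_j)^2\le C$. Also $\mathbb E_o\zeta_0\zeta_j=W_{j0}$ and $|\chi(W')-\chi(W)|\le\|\zeta\|_\infty^2/(n\rho)$. By Cauchy–Schwarz,

$$|\Delta_j|\le\chi(W)|W_{j0}-d_j|+\frac{CL}{n\rho}\le C\rho,\qquad\omega\ge\chi(W)-C\rho. \tag{7.3}$$

Suppose next that $\Lambda=W_{jj}>8$. Then $\chi(W')\ne0$ requires $W'_{jj}/W_{jj}\le2/\Lambda$. This ratio has the $\mathrm{Beta}(\frac{n-1}2,\frac12)$ law, which is stochastically larger than $\mathrm{Beta}(\frac{n-1}2,1)$. Hence

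$$\|\Delta\|_\infty\le(n\Lambda+1)(2/\Lambda)^{(n-1)/2}\le(8n+1)2^{1-n}\le C\rho .$$

*Conclusion of the proof.* Condition (i) of Lemma 4.1 follows from Proposition 3.2(a). By Proposition 3.2(d), $|\Delta^T\nabla\tilde f_u|\le C\rho L^2/m$, which gives (ii) for large $C_1$. This proves (a).

For (b), apply Bernstein's inequality to the $2J+1$ relevant standardized second moments in each group of $n$ vectors. For large $C_0$, with probability at least $1-1/n$,

$$e(W)\le\rho,\qquad|z-z^\circ|\le\rho|z^\circ|,\qquad|s_j-s_j^\circ|\le\rho|s_j^\circ|,\qquad\|\gamma-\gamma^\circ\|_\infty\le\rho$$

for all $j$, $y$ and $\theta$. On this event $m\ge m^\circ/2$, and $\omega\ge1-C\rho$ by (7.3). Lemma 2.1 gives $|F-F_\theta^\circ|\le C_2\rho/m^\circ$, where $F=F(z,s;\gamma)$.

If $|F_\theta^\circ-u|\le2C_2\rho/m^\circ$, the claimed bound is at least one. Otherwise $F$ and $F_\theta^\circ$ lie on the same side of $u$, with $|F-u|\ge|F_\theta^\circ-u|/2$, and (4.2) gives (b). ∎

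## 8 Conclusion

The truncated Gaussian pivot can be corrected to be exactly uniform given an affine selection event, both for bounded U-statistics under any distribution and for Gaussian vectors with unknown covariance. The size of the correction depends only logarithmically on the number of constraints. In the distribution-free case its order $n^{-1/4}$ is optimal up to logarithms.

The method has limitations. It uses an auxiliary uniform variable at the inference stage, which exactness requires for discrete data. Close to the boundary of the selection event the pivot reduces to that variable, so the confidence set is then uninformative. The same happens when $K\varepsilon>1$, and we have not optimized the constants, so the accuracy guarantees concern large samples. Finally, the results need i.i.d. observations or an independent covariance sample. They do not cover a single response vector with fixed design and unknown noise law.

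## Appendix

### A.1 Stability of $F$

*Proof of Lemma 2.1.* Regard $F$ as a continuous function of $z$ and $\kappa_\pm=1/a_\pm\ge0$. Let $\bar I=I_-I_+/(I_-+I_+)$. If $\kappa_\pm\ge|z|$, then $I_\pm\le e/\kappa_\pm$. Together with (2.1), this gives

$$\bar I\le\min(I_-,I_+)\le C/\Xi,\qquad \Xi=1+|z|+\kappa_-+\kappa_+ .$$

We show that each partial derivative of $F$ is at most $\bar I$ in absolute value.

Let $w(t)=e^{zt-t^2/2}$. Since $w(t)w(a_--t)\ge w(a_-)$ on $[0,a_-]$, the arithmetic–geometric mean inequality gives $I_-\ge a_-\sqrt{w(a_-)}$. Hence

$$\Big|\frac{\partial F}{\partial\kappa_-}\Big|=\frac{a_-^2\,w(a_-)\,I_+}{(I_-+I_+)^2}\le\bar I,$$

and the same bound holds for $\kappa_+$.

Let $\mu_\pm$ be the mean of the probability density on $(0,a_\pm)$ proportional to the integrand of $I_\pm$. This density is log-concave, so its hazard rate increases from the initial value $1/I_\pm$. Thus $\mu_\pm\le I_\pm$, and

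$$0\le\frac{\partial F}{\partial z}=F(1-F)(\mu_-+\mu_+)\le\bar I .$$

Under the hypotheses of the lemma, $(z,\kappa_-,\kappa_+)$ moves by at most $C\epsilon\,\Xi$. For small $\epsilon$, $\Xi$ stays above half its initial value along the connecting segment. Integrating the derivative bounds proves the lemma. ∎

### A.2 Smoothness of $\tilde f_u$

The number of constraints enters only through $L$ because $f_u$ is a mixture of indicators of orthants.

Write $I_\pm(a)$ for the integrals with upper limit $a$, and put $c_*=\min\big((1-u)I_-(\infty),\,uI_+(\infty)\big)$. By (2.1), $c_*\le\min(\sqrt{\pi/2},1/|z|)$. For $0<c<c_*$, define $a_\pm(c)$ and $r(c)\in[0,\infty)^J$ by

$$(1-u)I_-(a_-(c))=c=uI_+(a_+(c)),\qquad r_j(c)=\max\big(a_-(c)\gamma_j,\,-a_+(c)\gamma_j\big).$$

Then $f_u>c$ if and only if $s>r(c)$, so

$$f_u(z,s;\gamma)=\int_0^{c_*}\mathbb 1\{s>r(c)\}\,dc. \tag{A.1}$$

**Lemma A.1.** *For $u\in\mathcal G$, $K\le n$, $s>0$ and $\rho>0$,*

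$$\int_0^{c_*}a_\pm(c)\,dc\le CL,\qquad f_u(z,s;\gamma)-f_u(z,s-\rho\mathbf 1;\gamma)\le\frac{CL\rho}{\min_js_j}.$$

*Proof.* By symmetry it suffices to treat the terms involving $I_-$. If $(1-u)I_-(a)\le c_*$, then

$$I_-(a)\le K\min\big(\sqrt{\pi/2},\,1/|z|\big). \tag{A.2}$$

Let $a_*\in(0,\infty]$ solve $(1-u)I_-(a_*)=c_*$. The first integral equals $c_*$ times the mean of $N(z,1)$ truncated to $(0,a_*)$. That mean is at most $1+t_0$, where $t_0=\min(a_*,\max(z,0))$. On $[0,t_0]$ we have $w(t)\ge e^{t^2/2}$, so (A.2) gives $t_0\le C\log(2K)\le CL$.

For the second bound, consider

$$f_u(z,\lambda s;\gamma)=\min\big((1-u)I_-(\lambda a_-),\ uI_+(\lambda a_+)\big).$$

Where the first term is the minimum, the derivative in $\log\lambda$ is $(1-u)\,a\,w(a)$ with $a=\lambda a_-$, or zero if $a=\infty$. There (A.2) applies. Since $w'\le|z|w$, we have $w(a)\le1+|z|I_-(a)\le1+K$. Concavity of $\log w$ gives

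$$I_-(a)\ge a\int_0^1w(a)^t\,dt\ge\frac{a\,w(a)}{1+\log_+w(a)} .$$

So the derivative is at most $c_*(1+\log(1+K))\le CL$.

By (A.1), $f_u$ is nondecreasing in $s$. Also $s-\rho\mathbf 1\ge\lambda s$ for $\lambda=1-\rho/\min_js_j$. This proves the bound when $\lambda\ge1/2$. Otherwise it follows from $f_u\le\sqrt{\pi/2}$. ∎

*Proof of Proposition 3.2(d).* Boundedness follows from (2.1). Let $\Psi(x)=\prod_j(1-e^{-x_j})_+^3$ be the joint distribution function of the $E_j$. It is $C^2$ and vanishes unless $x>0$. For $x>0$ and $\Lambda=\sum_je^{-x_j}$, direct differentiation gives

$$\|D\Psi\|\le6\Lambda e^{-\Lambda},\qquad\|D^2\Psi\|\le(36\Lambda^2+6\Lambda)e^{-\Lambda}.$$

Since $\Lambda\le1/n$ when $\min_jx_j>L$,

$$\|D^i\Psi(x)\|\le C\big(\mathbb 1\{0<\min_jx_j\le L\}+1/n\big),\qquad i=1,2. \tag{A.3}$$

By (A.1), $\tilde f_u(z,s)=\mathbb E\,\bar f(z+T,s+T\gamma)$, where

$$\bar f(z,s)=\mathbb E\Big[\mathbb 1\{R>\delta\}\int_0^{c_*}\Psi\Big(\frac R\delta\big(s-r(c)\big)-(B+2)\mathbf 1\Big)\,dc\Big].$$

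The quantities $c_*$ and $a_\pm(c)$ do not depend on $s$ or $\gamma$. The bound $\|D\Psi\|\le C$ therefore gives

$$\|D_s\bar f\|\le\frac{C}{\delta(1+|z|)}. \tag{A.4}$$

Together with the first part of Lemma A.1, the same bound on $D\Psi$ gives the Lipschitz constant $CL/\delta$ for $\tilde f_u$ in $\gamma$.

The indicator in (A.3) is nonzero only for those $c$ with $0<\min_j(s_j-r_j(c))\le\rho$, where $\rho=\delta(B+2+L)/R$. By (A.1) and Lemma A.1, these $c$ have measure at most $CL\rho/m$. As $R\le1$ and $n\delta\ge1$,

$$\|D_s^i\bar f\|\le C\,\mathbb E\Big[\Big(\frac R\delta\Big)^i\Big(\frac{\delta L^2}{Rm}+\frac1n\Big)\Big]\le\frac{C\delta^{1-i}L^2}{m},\qquad i=1,2. \tag{A.5}$$

These derivatives vanish at $s+T\gamma$ unless all its coordinates exceed $(B+2)\delta$. In that case its margin is at least half that of $s$. So (A.4) and (A.5) also hold for $\tilde f_u$.

Finally, in the coordinates $(z,s-z\gamma)$, averaging over $T$ is convolution in $z$ with a smooth density, and $\partial$ is the derivative in $z$. Hence $\tilde f_u$ is $C^2$, and a derivative $\partial$ can be moved onto the density at the cost of a factor $C/\delta$. Using Lemma 3.1, (2.1) and (A.5), we obtain

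$$|\partial\tilde f_u|\le\min\Big(2,\frac{C}{\delta(1+|z|)}\Big),\qquad|\partial^2\tilde f_u|\le\frac C\delta,\qquad\|\partial D_s\tilde f_u\|\le\frac{CL^2}{\delta m}.$$

Since $\partial_z=\partial-\gamma^T\nabla_s$ and $\|\gamma\|_\infty\le B$, the remaining bounds in (d) follow. ∎
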